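\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jso}{J_{\mathrm{SO}}}
\newcommand{\Jeq}{J_{\mathrm{eq}}}
\allowdisplaybreaks

\begin{document}
\title{Per-Flow versus Joint Sampling: Sharp Asymptotic Guarantees for the Second-Order Index on Overlapping Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A software-defined network can be monitored flow by flow, with each flow sampling one device on its path per slot. Shao, Liew, Chen, and Du proposed a second-order index for this task and evaluated it on a single path, modeling the other flows as random resets. This paper analyzes the whole network: $K$ flows share $N$ devices, take turns within each slot, and each maximize the index on their own path. We obtain three results as $N/K\to\infty$.
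1) If every device also has independent background resets, with probability at least a constant times $K/N$ per slot, the counter distributions converge on average to an explicit water-filling equilibrium, uniformly over all topologies.
2) With no background resets and comparable accuracies, a slightly randomized version of the policy comes within any factor $1+\epsilon$ of the jointly optimal centralized policy. This holds on every topology if an arbitrarily small fraction of extra samples is allowed. It holds with no extra samples if every device lies on some path of length $O(N/K)$.
3) Under the assumption of 1), the unmodified policy costs at most $\rho^*$ times the joint optimum plus $o(N^2/K)$, although it does not know the reset probabilities. The explicit constant $\rho^*$ is at most $25/24$ and is numerically $1.032$. No increasing index that ignores these probabilities has a smaller constant.
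\end{abstract}

\section{Introduction}
The controller of a software-defined Internet-of-Things network can ask any device for the statistics of the flows passing through it. Monitoring systems such as OpenTM \cite{openTM} use this ability one flow at a time: in every slot, each flow queries one device on its path. The queries should favor the accurate devices without being concentrated on a few of them.

Shao, Liew, Chen, and Du \cite{Shao} made this tradeoff precise. Device $i$ has an accuracy $\varphi_i$ and a counter $n_i$, the time since it was last sampled. The cost is the time average of $\sum_i\varphi_in_i$, a weighted age of information. They isolated one path and represented all other flows by Bernoulli resets with probabilities $p_i$. They then derived the Whittle index \cite{Whittle} and recommended its limit as $p_i\to0$, the \emph{second-order index} $\varphi_i(n_i+1)(n_i+2)/2$. Their work leaves two questions.

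\textbf{The price of per-flow sampling} -- Paths overlap, so each flow changes the counters that other flows read. It is acknowledged in \cite{Shao} that per-flow sampling gives up joint optimality for scalability. How much does it give up? A single-path model cannot tell, because it removes the feedback between flows.

\textbf{The price of not knowing $p_i$} -- In the simulations of \cite{Shao}, the second-order index is almost as good as the Whittle index. How far from optimal can it be?

This paper answers both questions when the number of devices per flow, $M=N/K$, is large. The $K$ flows are modeled explicitly. They take turns within a slot, so each sees the current counters. The probabilities $p_i$ now describe only background sampling from outside these flows.

\textbf{Equilibrium} -- Suppose $p_i\ge1/(CM)$ for a constant $C$. Theorem~\ref{thm:main} shows that, on every topology, a typical device behaves as if it were sampled whenever its counter reached a fixed threshold. The thresholds solve a network-wide water-filling problem that no flow ever computes. This determines the cost up to $o(NM)$, where $NM$ is the order of the cost when all $\varphi_i$ and $Mp_i$ are of order one.

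\textbf{Joint optimality} -- Suppose there is no background sampling and the accuracies are comparable. Theorem~\ref{thm:joint} shows that per-flow sampling with a little randomization asymptotically matches the best centralized policy. The randomization is either a small fraction of extra probes, on any topology, or occasional fictitious counter resets, when every device lies on a path of length $O(M)$.

\textbf{A sharp constant} -- For unknown $p_i\ge1/(CM)$, Theorem~\ref{thm:rho} shows that the worst ratio of the unmodified policy to the joint optimum, up to the $o(NM)$ error, is an explicit constant $\rho^*\approx1.032$. No index $I(\varphi_i,n_i)$ that is strictly increasing in $n_i$ does better.

\textbf{Earlier work} -- Greedy rules of this type go back to maintenance and broadcast scheduling with a single resource \cite{Anily,BarNoy}. Constant-factor guarantees for age of information appear in \cite{Kadota}. The classical asymptotic optimality theorems for index policies assume a global attractor \cite{WW,Verloop}. Kriouile, Assaad, and Maatouk \cite{Kriouile} prove the required convergence for an age problem with two user classes and one budget. For several budgets, asymptotically optimal policies are known for weakly coupled Markov decision processes \cite{GA,Hong}, including fully heterogeneous ones \cite{ZHW}. Those results cover general finite-state arms, and \cite{Hong,ZHW} give convergence rates. However, the number of constraints is fixed and the policy is computed centrally from known parameters. Here the number of constraints can be any $K=o(N)$, all devices can differ, and the policy is local and solves no optimization problem. We assume no attractor, but we obtain no rate.

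\textbf{Method} -- The flows through a device impose a moving barrier on its counter. Each flow samples at a constant pace, which forces the barrier's average slope at sampling times to be nonnegative. An entropy inequality for one device shows that this average is negative unless the barrier is flat. The proof borrows three general devices: limits seen from a random root \cite{AS}, the mutual-information argument of correlation rounding \cite{RT}, and the Crandall--Tartar argument for maps that preserve order and mass \cite{CT}.

\section{Problem Formulation}\label{sec:model}
\begin{defi}[Network and counters]
A network has $N$ devices and $K$ flows, and $M=N/K$. The path of flow $k$ is a nonempty set $F_k$ of devices, and every device lies on some path. Device $i$ has an accuracy $\varphi_i\in(0,1]$ and a background probability $p_i\in[0,1]$.

In each slot $t\ge0$, every flow samples one device on its path. After that, device $i$ has a background reset with probability $p_i$, independently of the past and of the other devices. A device is \emph{reset} in a slot if it is sampled or has a background reset. Its counter satisfies $n_i^{t+1}=0$ if it is reset in slot $t$, and $n_i^{t+1}=n_i^t+1$ otherwise. The initial counters are arbitrary integers in $[0,M]$.
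\end{defi}

For $K=1$ these are the dynamics of \cite{Shao}. We write $h_i=\sqrt{\varphi_i}$ throughout.

\begin{defi}[Average cost and joint optimum]
The average cost of a policy is
\[
J=\limsup_{H\to\infty}\frac1H\sum_{t=0}^{H-1}\sum_{i=1}^N\varphi_i\,\E n_i^t .
\]
The joint optimum $J^*$ is the infimum of $J$ over all causal, possibly randomized policies that choose the $K$ samples together and know all parameters.
\end{defi}

\begin{defi}[Second-order index policy]
During slot $t$, the \emph{age} $a_i$ of device $i$ is $n_i^t+1$ until it is sampled, and $0$ afterwards. The flows act one at a time. Flow $k$ samples a device of $F_k$ that maximizes $\varphi_ia_i(a_i+1)/2$. The order of the flows and the tie-breaking are arbitrary. The average cost of this policy is denoted by $\Jso$.
\end{defi}

\begin{rem}
Taking turns corresponds to the misaligned slot boundaries allowed in \cite{Shao}. Without it, two flows with the same path could duplicate every sample.
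\end{rem}

\section{A Lower Bound and an Equilibrium}\label{sec:bound}
We first bound $J^*$ by a Lagrangian relaxation \cite{Whittle} with one price per flow. For $x\ge0$, let $v(x)\ge0$ solve $v-1+e^{-v}=x$. Define
\[
L_i(\lambda)=\frac{\varphi_i}{p_i}\Big(1-e^{-v(\lambda p_i^2/\varphi_i)}\Big)\quad(p_i>0),\qquad
L_i(\lambda)=\sqrt{2\varphi_i\lambda}\quad(p_i=0).
\]

\begin{lem}[Lower bound]\label{lem:lower}
For all $\lambda_1,\dots,\lambda_K\ge0$,
\[
J^*+N\ \ge\ \sum_iL_i\Big(\min_{k:\,i\in F_k}\lambda_k\Big)-\sum_k\lambda_k .
\]
\end{lem}

\begin{proof}
Fix a device, drop its subscript, and let $\lambda$ be its minimum price. Put
\[
V(a)=\frac{\varphi}{p}\int_0^a\big(1-e^{px-v(\lambda p^2/\varphi)}\big)^+dx\quad(p>0),\qquad
V(a)=\int_0^a\big(\sqrt{2\varphi\lambda}-\varphi x\big)^+dx\quad(p=0).
\]
Then $V$ is concave and $0\le V\le\lambda$. The function $\varphi a+V'(a)-pV(a)$ equals $L(\lambda)$ until $V'$ reaches zero, and increases afterwards. Whichever action is taken, the conditional mean of $\lambda\one\{\text{sampled}\}+V(n^{t+1})$ is at least $(1-p)V(n^t+1)$. Also $V(n+1)-V(n)\ge V'(n+1)$. Hence
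\[
\E\big[\varphi(n^t+1)+\lambda\one\{\text{sampled}\}+V(n^{t+1})-V(n^t)\big]\ge L(\lambda).
\]
Sum over the devices and average over time. The minimum prices of the devices sampled in one slot add up to at most $\sum_k\lambda_k$.
\end{proof}

Next, consider a counter in continuous time that has background resets at rate $p>0$ and is sampled whenever it reaches $T$. Its stationary law $\pi(p,T)$ is the exponential law of rate $p$ conditioned on $[0,T]$. Its sampling rate and its mean are
\begin{equation}\label{eq:rm}
r(p,T)=\frac{p}{e^{pT}-1}\le\frac1T,\qquad m(p,T)=\frac1p-\frac{T}{e^{pT}-1}\le\frac T2 .
\end{equation}

\begin{lem}[Water-filling equilibrium]\label{lem:eq}
Let all $p_i>0$. There are thresholds $T_i\in(0,\infty)$, levels $Y_k$, and rates $x_{ki}\ge0$ for $i\in F_k$, such that
\[
\sum_{i\in F_k}x_{ki}=1,\qquad \sum_{k:\,i\in F_k}x_{ki}=r_i:=r(p_i,T_i),\qquad h_iT_i\le Y_k\quad(i\in F_k),
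\]
with $h_iT_i=Y_k$ whenever $x_{ki}>0$. The thresholds are unique.
\end{lem}

\begin{proof}
The inverse of $r(p,\cdot)$ is $z\mapsto p^{-1}\log(1+p/z)$. Maximize $\sum_i(h_i/p_i)\int_0^{r_i}\log(1+p_i/z)\,dz$ over $x\ge0$ with $\sum_ix_{ki}=1$, where $r_i=\sum_kx_{ki}$. The objective is strictly concave in $(r_i)$ and has infinite slope at $r_i=0$. The optimal $r_i$ are therefore unique and positive. The stated conditions are the optimality conditions.
\end{proof}

In particular, for every function $\psi$,
\begin{equation}\label{eq:balance}
h_iT_i=\min_{k:\,i\in F_k}Y_k,\qquad \sum_k\psi(Y_k)=\sum_ir_i\,\psi(h_iT_i).
\end{equation}
The \emph{equilibrium cost} is $\Jeq=\sum_i\varphi_i\,m(p_i,T_i)$. Taking $\lambda_k=\kappa Y_k^2$ in Lemma~\ref{lem:lower} gives, for each $\kappa\ge0$,
\begin{equation}\label{eq:dual}
J^*+N\ \ge\ \sum_i\big[L_i(\kappa\varphi_iT_i^2)-\kappa\varphi_iT_i^2\,r_i\big].
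\end{equation}
This remains true if $(T_i,r_i)$ are computed from other positive probabilities, while $J^*$ and $L_i$ refer to the true ones.

\section{The Second-Order Index Policy on a Network}\label{sec:main}
Let $\mu_i^H$ be the law of $n_i^t$ under the second-order index policy when $t$ is uniform on $\{0,\dots,H-1\}$. Let $W_1$ denote the Wasserstein distance.

\begin{thm}[Convergence on every topology]\label{thm:main}
For every $C\ge1$ and $\epsilon>0$ there is $M_0$ with the following property. In every network with $M\ge M_0$ and $p_i\ge1/(CM)$ for all $i$, and for every $H\ge M_0M$,
\[
\sum_i\varphi_i\,W_1\big(\mu_i^H,\pi(p_i,T_i)\big)\le\epsilon NM .
\]
In particular, $|\Jso-\Jeq|\le\epsilon NM$.
\end{thm}

The constant $M_0$ does not depend on the number of flows, the path lengths, or the overlaps. The theorem also shows that, in this regime, the flows do not act on a device like Bernoulli resets. They cut its counter off at $T_i$, whereas Bernoulli resets would leave it geometrically distributed. The rest of this section gives the proof.

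\subsection{Levels and barriers}
If flow $k$ samples device $i$ at age $a$ in slot $t$, its \emph{level} is $X_k(t)=h_i\sqrt{a(a+1)}$. Thus $h_ia\le X_k(t)\le h_i(a+\frac12)$. Set $X_k(t)=M+1$ for $t<0$, and regard device $i$ as having been reset in slot $-n_i^0-1$. Define
\[
\sigma_i(t)=\max_{k:\,i\in F_k}\ \max_{u\le t}\Big(u-\frac{X_k(u)}{h_i}\Big),\qquad A_i(t)=t-\sigma_i(t).
\]
We call $A_i$ the \emph{barrier}. The function $\sigma_i$ is nondecreasing, and
\begin{equation}\label{eq:AX}
0\le h_iA_i(t)\le X_k(t)\qquad(i\in F_k).
\end{equation}

\begin{lem}[Barrier]\label{lem:barrier}
The following hold on every sample path.
\begin{enumerate}[a)]
\item For $t\ge-1$, the last reset of $i$ up to slot $t$ is no earlier than $\sigma_i(t)$.
\item If $i$ is sampled in slot $t$, each earlier reset slot $b$ of $i$ satisfies $b\le\sigma_i(t)+\frac12$.
\item If flow $k$ samples $i$ at age $a$ in slot $t$, then for every integer $\ell\ge1$,
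\[
X_k(t)-X_k(t-\ell)\le h_i\big(a-A_i(t-\ell)\big)+\tfrac12 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
If $i\in F_k$ is not reset in slot $u\ge0$, its age is at most $X_k(u)/h_i$, because flow $k$ maximizes the index. For $u<0$, the initial reset is later than $u-X_k(u)/h_i$. This gives a). For b), apply $X_k(t)\le h_i(a+\frac12)$ to the first sample of $i$ in slot $t$. The same bound and \eqref{eq:AX} give c).
\end{proof}

\subsection{A typical device}
Suppose Theorem~\ref{thm:main} fails for some $C$ and $\epsilon$. By Kantorovich--Rubinstein duality, there is a sequence of systems with $M\to\infty$ and $H/M\to\infty$, and there are $1$-Lipschitz functions $g_i$ with $g_i(0)=0$, such that
\begin{equation}\label{eq:fail}
\frac1N\sum_i\varphi_i\int g_i(x/M)\,\big(\mu_i^H-\pi(p_i,T_i)\big)(dx)>\epsilon .
\end{equation}
Choose a device $i_0$ and a slot $t_0\in\{0,\dots,H-1\}$ uniformly, independently of each other and of the process. Rescale time so that slot $t$ becomes $(t-t_0)/M$. Record the following objects.
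\begin{itemize}
\item The mark $\hat\omega=(\hat h,\hat p,\hat T,\hat g)=(h_{i_0},Mp_{i_0},T_{i_0}/M,g_{i_0})$. Its first three entries lie in $[0,1]\times[1/C,\infty]\times[0,\infty]$. For the last entry we use locally uniform convergence.
\item The function $\hat\sigma(t)=(\sigma_{i_0}(t_0+\lfloor Mt\rfloor)-t_0)/M$. We view it in the space of nondecreasing right-continuous functions with $-\infty\le\sigma(t)\le t$, with convergence at continuity points.
\item The closed sets $\hat\Pi\subseteq\hat R\subset\RR$ of background resets and of all resets of $i_0$.
\item The set $\hat S$ of pairs $(b,t)$ of consecutive resets such that $i_0$ is sampled at $t$. This is a closed subset of $\{(b,t):b<t\}$.
\end{itemize}
Closed sets carry the Fell topology. In it, convergence means that each point of the limit is a limit of points of the sets, and that each cluster point of such points belongs to the limit.

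All these spaces are compact and metrizable. Along a subsequence, the record converges in law to some $(\omega,\sigma,\Pi,R,S)$ with $\omega=(h,p,T,g)$. By Skorokhod's theorem we may take the convergence to be almost sure. Since $H/M\to\infty$, the limit law is \emph{stationary}: it is invariant under time shifts, which leave $\omega$ fixed.

Put $A(t)=t-\sigma(t)$ and $\cE=\{h>0,\ p<\infty\}$. A \emph{gap} is a component $(b,t)$ of $\RR\setminus R$. Let $S_1=\{(b,t)\in S:0<t<1\}$, and define $\hat S_1$ likewise. We use the convention $0\cdot\infty=0$.

\begin{lem}[Properties of the limit]\label{lem:limit}
The limit has the following properties.
\begin{enumerate}[(P1)]
\item Given $\omega$, the set $\Pi$ is a Poisson process of rate $p$, with $\Pi=\RR$ if $p=\infty$. On $\cE$ this remains true given $(\omega,\sigma)$.
\item We have $\Pi\subseteq R$. The set $S$ consists of gaps and contains every gap whose right end is not in $\Pi$. Every gap $(b,t)$ has $\sigma(t-)\le b$. We have $\sigma(t)\ge b$ if $(b,t)\in S$, and also if $b\in R$, $t\in R\setminus\Pi$, and $b<t$.
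\item $\E|S_1|\le1$.
\item With $D(b,t)=\liminf_{j\to\infty}j\big(b-\sigma(t-1/j)\big)\in[0,\infty]$,
\[
\E\sum_{(b,t)\in S_1}h\,D(b,t)\ \le\ \E\sum_{(b,t)\in S_1}h .
\]
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

Property (P1) says that a typical device is too small to influence its own barrier. Property (P4) says that, on average, the barrier is not falling when a sample is taken. Together they leave only one possibility.

\begin{lem}[The barrier is flat]\label{lem:flat}
Almost surely on $\cE$, the function $A$ is a constant $\Theta\in[0,\infty]$. If $\Theta=0$ then $R=\RR$. If $\Theta=\infty$ then $R=\Pi$ and $S=\emptyset$. Otherwise $R$ is obtained from $\Pi$ by adding a reset whenever the time since the last reset reaches $\Theta$, and $S$ consists of the gaps that end at the added resets.
\end{lem}

\begin{proof}
See Appendix~\ref{app:flat}.
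\end{proof}

\begin{lem}[The height of the barrier]\label{lem:height}
Almost surely on $\cE$, $\Theta=T$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:height}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat a=n_{i_0}^{t_0}/M$. The left side of \eqref{eq:fail} equals
\[
\E\Big[\hat h^2\Big(\hat g(\hat a)-\int\hat g\,d\pi(\hat p,\hat T)\Big)\Big].
\]
A counter is at most $M$ plus a variable dominated by a geometric one of mean at most $CM$. So the integrand is uniformly integrable. The law $\pi(p,T)$ extends continuously in $W_1$ to $[1/C,\infty]\times[0,\infty]$, and is the point mass at zero if $p=\infty$ or $T=0$. The integrand therefore tends to zero on $\{h=0\}$ and on $\{p=\infty\}$.

On $\cE$, the variable $\hat a$ converges to $-\sup(R\cap(-\infty,0])$. By (P1) and Lemmas~\ref{lem:flat} and~\ref{lem:height}, this limit has conditional law $\pi(p,T)$ given $\omega$. Hence the left side of \eqref{eq:fail} tends to zero, a contradiction.
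\end{proof}

\section{Per-Flow versus Joint Sampling}\label{sec:joint}
\subsection{Networks without background sampling}
When all $p_i=0$, the controller can supply the randomness required by Theorem~\ref{thm:main} in either of two ways.

\begin{defi}[Probing and dithering]
Fix $\delta>0$. At the end of each slot, select each device independently with probability $\delta/M$. Under \emph{$\delta$-probing}, the selected devices are sampled. On average this adds $\delta K$ samples to the $K$ taken by the flows. Under \emph{$\delta$-dithering}, the indices are computed from copies of the counters, and the copy of a selected device is set to zero without any sample being taken. Real samples reset both the counter and its copy. The cost is always charged on the true counters.
\end{defi}

\begin{thm}[Joint optimality]\label{thm:joint}
Fix $C\ge1$ and $\epsilon>0$. Consider networks with $p_i=0$ and $\varphi_i\in[1/C,1]$ for all $i$, and let $J^*$ be the joint optimum without probes.
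\begin{enumerate}[a)]
\item For every $\delta>0$ there is $M_0$ such that, on every such network with $M\ge M_0$, the second-order index policy with $\delta$-probing costs at most $(1+\epsilon)J^*$.
\item There are $\delta>0$ and $M_0$ such that the second-order index policy with $\delta$-dithering costs at most $(1+\epsilon)J^*$ whenever $M\ge M_0$ and every device lies on some path with at most $CM$ devices.
\end{enumerate}
\end{thm}

\begin{proof}
Compute the equilibrium with all probabilities equal to $\delta/M$. By \eqref{eq:dual} with $\kappa=\frac12$, and by \eqref{eq:rm},
\[
J^*+N\ge\sum_i\big(\varphi_iT_i-\tfrac12\varphi_iT_i^2r_i\big)\ge\tfrac12\sum_i\varphi_iT_i\ge\Jeq .
\]
Lemma~\ref{lem:lower} with all prices equal to $M^2/(2C)$ gives $J^*+N\ge NM/(2C)$. Part a) now follows from Theorem~\ref{thm:main}.

In part b), the same argument bounds the cost of the copies $\tilde n_i^t$. It remains to compare them with the true counters. Let $\ell=\lfloor CM\rfloor$, and let $i\in F_k$ with $|F_k|\le\ell$. In any $\ell+1$ consecutive slots, flow $k$ samples some device twice, and its level at the second sample is at most $\ell+\frac12$. Lemma~\ref{lem:barrier}a), applied to the copies, gives $\tilde n_i^t\le\sqrt C(\ell+1)+\ell$ for $t>\ell$. For $t\le\ell$ we have $\tilde n_i^t\le M+\ell$. Thus $\tilde n_i^t<B:=\lceil4C^{3/2}M\rceil$ at all times.

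A block of $B$ slots contains a fictitious reset of $i$ with probability at most $q=\delta B/M$. The event $n_i^t\ne\tilde n_i^t$ requires a fictitious reset in the last block before $t$. The event $n_i^t\ge jB$ requires one in each of the last $j$ blocks. If $q\le\frac12$, it follows that
\[
\E[n_i^t-\tilde n_i^t]\le B\Big(q+\sum_{j\ge1}q^j\Big)\le3Bq\le75C^3\delta M .
\]
The true cost is therefore at most $\Jeq+75C^3\delta NM+o(NM)$. Choose $\delta$ small and then $M_0$ large.
\end{proof}

\begin{rem}
The randomization cannot simply be omitted. Take one path with $p_i=0$, $\varphi_i=e^{-2(N-i)/(N+1)}$, and $n_i^0=N-i$. The second-order index policy then samples $1,2,\dots,N$ cyclically. Indeed, when device $i$ has age $N$, the earlier devices are younger and less accurate, and the index of device $i+d$ relative to that of $i$ is $e^{2d/(N+1)}(1-\frac dN)(1-\frac d{N+1})<1$. The cost is asymptotic to $N^2(1-e^{-2})/4$. On one path \eqref{eq:rm} gives $\Jeq\le\frac12(\sum_ih_i)^2$, so dithering shows that $J^*\le(1+o(1))N^2(1-e^{-1})^2/2$. The ratio eventually exceeds $1.08$.
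\end{rem}

\subsection{Unknown background sampling}
For $u>0$ and $\kappa\ge0$, define
\begin{equation}\label{eq:rho}
\gamma(u,\kappa)=\frac{\big(1-e^{-v(\kappa u^2)}\big)(e^u-1)-\kappa u^2}{e^u-1-u},\qquad
\frac1{\rho^*}=\max_{0\le\kappa\le1/2}\ \inf_{u>0}\gamma(u,\kappa).
\end{equation}
Appendix~\ref{app:rho} proves that $1.031<\rho^*\le25/24$. Numerical evaluation of \eqref{eq:rho} gives $\rho^*\approx1.032$, with $\kappa\approx0.34$ and with the worst values of $u$ near $0$ and $3.9$. No proof uses this evaluation.

\begin{thm}[The price of not knowing $p_i$]\label{thm:rho}
\leavevmode
\begin{enumerate}[a)]
\item For every $C\ge1$ and $\epsilon>0$ there is $M_0$ such that every network with $M\ge M_0$ and all $p_i\ge1/(CM)$ satisfies
\[
\Jso\le\rho^*J^*+\epsilon NM .
\]
If in addition at least $N/C$ devices have $\varphi_i\ge1/C$ and $p_i\le C/M$, then $\Jso\le(\rho^*+\epsilon)J^*$.
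\item For every $\rho\in(1,\rho^*)$ there is $C$ such that, for all large $N$, some single path with $\varphi_i=1$ and $Mp_i\in[1/C,C]$ has the following property. Every policy that maximizes an index $I(\varphi_i,n_i)$, strictly increasing in $n_i$, costs at least $\rho J^*$.
\end{enumerate}
\end{thm}

\begin{proof}
a) The $i$-th term of \eqref{eq:dual} equals $\varphi_i\,m(p_i,T_i)\,\gamma(p_iT_i,\kappa)$. Hence $\Jeq\le\rho^*(J^*+N)$, and Theorem~\ref{thm:main} gives the first claim.

For the second claim, set all prices to $\eta M^2$ in Lemma~\ref{lem:lower}. Since $v(x)\ge\sqrt{2x}$, each of the specified devices has $L_i(\eta M^2)\ge M\sqrt{\eta/(2C)}$ when $\eta$ is small in terms of $C$. So $J^*+N\ge NM(\sqrt{\eta/(2C^3)}-\eta)$. For small $\eta$ this is a positive constant times $NM$, which absorbs the additive error.

b) Put $w=v(\kappa u^2)/u$. Direct calculation gives
\begin{equation}\label{eq:env}
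m(u,1)\,\gamma(u,\kappa)=m(u,w)+\kappa\big[r(u,w)-r(u,1)\big],\qquad
m(u,1)\,\partial_\kappa\gamma(u,\kappa)=r(u,w)-r(u,1).
\end{equation}
Thus $\gamma(u,\cdot)$ is strictly concave, with its maximum at $\kappa=(u-1+e^{-u})/u^2\in(0,\frac12)$.

The compact sets $\{\kappa\in[0,\frac12]:\gamma(u,\kappa)\ge1/\rho\}$, $u>0$, have empty intersection. So finitely many of them do. By the minimax theorem there are finitely many $u_j$ and positive weights $\alpha_j$ with sum one such that $\sum_j\alpha_j\gamma(u_j,\kappa)<1/\rho$ on $[0,\frac12]$. This sum is maximized at an interior point $\kappa_0$. Let $w_j=v(\kappa_0u_j^2)/u_j$, and let $\beta_j$ be proportional to $\alpha_j/m(u_j,1)$, with sum one. By \eqref{eq:env},
\begin{equation}\label{eq:mix}
\theta:=\sum_j\beta_jr(u_j,1)=\sum_j\beta_jr(u_j,w_j),\qquad
\sum_j\beta_jm(u_j,1)>\rho\sum_j\beta_jm(u_j,w_j).
\end{equation}

Take one path with $\beta_jN+O(1)$ devices of class $j$, each with accuracy one and probability $u_j/(\theta N)$. Every policy in the statement samples an oldest device, so it is a second-order index policy. The common equilibrium threshold is $(1+o(1))\theta N$. By Theorem~\ref{thm:main}, the cost is $(1+o(1))\theta N^2\sum_j\beta_jm(u_j,1)$.

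A controller that knows the classes can instead compute the second-order index from artificial accuracies proportional to $w_j^{-2}$. By the equality in \eqref{eq:mix}, the thresholds become $(1+o(1))w_j\theta N$. The artificial accuracies are bounded below, so Theorem~\ref{thm:main} also controls the unweighted sum of the counters. The true cost is $(1+o(1))\theta N^2\sum_j\beta_jm(u_j,w_j)$. The inequality in \eqref{eq:mix} finishes the proof.
\end{proof}

The worst case already occurs on a single path. Overlaps between flows do not increase the constant.

\section{Conclusion}
This paper analyzed the second-order index of \cite{Shao} with the interaction between flows kept in the model. When the flows take turns and $M=N/K$ is large, the findings are as follows.
\begin{enumerate}
\item With background probabilities at least of order $1/M$, the policy approaches a water-filling equilibrium, uniformly over topologies.
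\item With no background sampling and comparable accuracies, it asymptotically matches joint optimization after slight probing. Dithering suffices when every device lies on a path of length $O(M)$.
\item Under the assumption of 1), ignoring the background probabilities costs a factor of at most $\rho^*\approx1.032$, up to an $o(NM)$ error. This factor is optimal among increasing indices that ignore them.
\end{enumerate}
The proof uses compactness and gives no explicit $M_0$. The bounds are also uninformative when $J^*=o(NM)$, as happens when the probabilities $p_i$ stay fixed while $M$ grows. Rates of convergence remain open.

\appendices
\section{Properties of the Limit}\label{app:limit}
This appendix proves Lemma~\ref{lem:limit}.

\textbf{(P1).} The first assertion is the Poisson limit of Bernoulli sequences. In particular, $\Pi$ is unbounded in both directions.

For the second, fix times $u_1,\dots,u_d$ and $\eta\in(0,1)$. For $c>0$, put
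\[
A_{k,c}(t)=\min_{u\le t}\big(t-u+X_k(u)/c\big),\qquad\text{so that}\qquad A_i=\min_{k:\,i\in F_k}A_{k,h_i}.
\]
Changing $c$ by a factor of at most $1+\eta$ changes $A_{k,c}$ by at most that factor, and hence changes $e^{-A_{k,c}/M}$ by at most $\eta$.

Fix $t_0$. Let $Z$ list the numbers $\exp(-A_{k,c}(t_0+\lfloor Mu_j\rfloor)/M)$, rounded to multiples of $\eta$, for all $k$, all $j$, and all $c$ in a geometric grid of ratio $1+\eta$ covering $[\eta,1]$. Then $Z$ takes at most $Q^K$ values, where $Q$ depends only on $d$ and $\eta$. For every device with $h_i\ge\eta$, the list $Z$ determines each $\exp(-A_i(t_0+\lfloor Mu_j\rfloor)/M)$ to within $2\eta$.

The background reset sequences $\xi_1,\dots,\xi_N$ of the devices are independent. Their mutual informations with $Z$ therefore satisfy
\[
\sum_i\mathrm I(\xi_i;Z)\le\mathrm I(\xi_1,\dots,\xi_N;Z)\le K\log Q .
\]
By the inequalities of Pinsker and Jensen, the total variation distance between the law of $(\xi_i,Z)$ and the product of its marginals is at most $\sqrt{\log Q/(2M)}$ on average over $i$.

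Let $\Phi$ be a continuous function of $(\omega,e^{-A(u_1)},\dots,e^{-A(u_d)})$ that vanishes for $h$ near zero, and let $\hat\Phi$ be its value in the finite system. Let $\Psi$ be a continuous function of a closed set. Both are bounded and uniformly continuous. Letting $M\to\infty$ and then $\eta\to0$, we obtain
\[
\E\big[\hat\Phi\,\Psi(\hat\Pi)\big]-\E\big[\hat\Phi\;\E(\Psi(\hat\Pi)\mid i_0,t_0)\big]\to0 .
\]
By stationarity, each $u_j$ is almost surely a continuity point of $\sigma$. Hence $\E[\Phi\Psi(\Pi)]=\E[\Phi\bar\Psi(p)]$, where $\bar\Psi(p)$ is the mean of $\Psi$ under the Poisson law of rate $p$. These test functions determine the conditional law on $\{h>0\}$.

\textbf{(P2).} The inclusion $\Pi\subseteq R$ passes to the limit. A limit $(b,t)$ of pairs of consecutive points of $\hat R$, with $b<t$, is a gap. Conversely, each gap is the limit of the pairs of consecutive points that surround its midpoint. If $t\in R\setminus\Pi$, the points of $\hat R$ converging to $t$ are eventually outside $\hat\Pi$, so they are samples. This proves the assertions about $S$.

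For a gap $(b,t)$, apply Lemma~\ref{lem:barrier}a) at continuity points of $\sigma$ in $(b,t)$ to get $\sigma(t-)\le b$. The last assertion follows from Lemma~\ref{lem:barrier}b) and from
\begin{equation}\label{eq:usc}
\limsup\hat\sigma(\hat t)\le\sigma(t)\qquad\text{whenever }\hat t\to t,
\end{equation}
which holds by monotonicity and right-continuity.

\textbf{(P3).} The slots $t_0+j$ with $0<j<M$ contain at most $KM=N$ samples. So $\E|\hat S_1|\le1$, and Fatou's lemma applies.

\textbf{(P4).} Fix $s,\eta>0$ and let $\ell=\lceil Ms\rceil$. For $0<j<M$, telescoping gives
\[
\sum_{t_0=0}^{H-1}\big[X_k(t_0+j)-X_k(t_0+j-\ell)\big]\ge-\ell(2M+2),
\]
because levels are nonnegative and $X_k(t)\le2M+2$ for $t<M$. Sum over $j$ and $k$, and divide by $HNM$. The lower bound tends to zero.

Now bound each summand above by Lemma~\ref{lem:barrier}c). The constants $\frac12$ contribute $o(1)$. The samples taken at ages $a\le\eta M$ contribute at most $\eta$, since $A_i\ge0$. Each remaining sample corresponds to a pair $(b,t)$, and its value $(a-A_i)/M$ equals $s-b+\hat\sigma(t-s)$ up to $1/M$. Therefore
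\[
\liminf\ \E\sum_{(b,t)\in\hat S_1,\ t-b>\eta}\hat h\,\big(s-b+\hat\sigma(t-s)\big)\ \ge\ -\eta .
\]
The sum has at most $1+1/\eta$ terms, and each is at most $s$ by Lemma~\ref{lem:barrier}a). For all but countably many $\eta$, almost surely no gap has length $\eta$. By stationarity, almost surely no gap ends at $0$ or $1$. The pairs in the sum then converge one-to-one to the corresponding pairs of $S_1$. By \eqref{eq:usc} and the reverse Fatou lemma, the same inequality holds for the limit.

Let $\eta\to0$, using monotone convergence and (P3). We get
\[
\E\sum_{(b,t)\in S_1}h\,\frac{b-\sigma(t-s)}{s}\ \le\ \E\sum_{(b,t)\in S_1}h .
\]
The terms are nonnegative by (P2). Take $s=1/j$ and apply Fatou's lemma. \hfill$\blacksquare$

\section{The Barrier Is Flat}\label{app:flat}
This appendix proves Lemma~\ref{lem:flat}. We work on $\cE$, and all statements hold almost surely.

The time $\inf\{t:\sigma(t)>-\infty\}$ has a shift-invariant law, so it is not finite. Thus either $\sigma\equiv-\infty$ or $\sigma$ is finite everywhere. In the first case (P2) gives $R=\Pi$ and $S=\emptyset$. We assume the second case from now on. By (P3), (P4), and stationarity,
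\begin{equation}\label{eq:finiteD}
D(b,t)<\infty\qquad\text{for every }(b,t)\in S .
\end{equation}

\textbf{Step 1: $\sigma$ is continuous.} Condition on $(\omega,\sigma)$ and suppose that $\sigma$ jumps at $t$. By (P1), with positive probability the last point $b$ of $\Pi\cap(-\infty,t]$ lies in $(\sigma(t-),\sigma(t))$. On this event, (P2) shows that $R$ has no point in $(b,t)$, and that the gap starting at $b$ cannot extend beyond $t$. So $(b,t)\in S$. But $b>\sigma(t-)$ gives $D(b,t)=\infty$, contrary to \eqref{eq:finiteD}.

\textbf{Step 2: either $A\equiv0$ or $A>0$ everywhere.} The set $\Pi$ is locally finite. If $R$ accumulates at $t$, there are therefore points $b<t'$ of $R$, both arbitrarily near $t$, with $t'\notin\Pi$. Then (P2) gives $A(t)=0$.

Suppose $A(t_1)>0$ and that $A$ has a first zero $t_2>t_1$. A gap $(b,t)$ with $b<t_2\le t$ would give $b\ge\sigma(t_2)=t_2$, which is impossible. So $R$ accumulates at $t_2$ from the left, while it has no accumulation point in $[t_1,t_2)$. Hence $[t_1,t_2]$ contains infinitely many gaps, and all but finitely many belong to $S$. This contradicts (P3).

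The zero set of $A$ is thus empty, all of $\RR$, or a left half-line. Stationarity excludes the half-line. If $A\equiv0$, then (P2) allows no gaps, and $R=\RR$.

It remains to treat the shift-invariant event $\cE_0\subseteq\cE$ on which $0<A<\infty$ everywhere. There $R$ is locally finite. The map $\sigma$ is onto $\RR$, by the stationarity of $A$. Its iterates satisfy $\sigma^j(t)\to-\infty$, since it has no fixed point.

\textbf{Step 3: the intensity of the samples.} Condition on $(\omega,\sigma)$. Let $\tau(b)=\min\{t:\sigma(t)=b\}$, and let $\mathcal Z$ be the countable set of values that $\sigma$ takes more than once. By (P1), $\Pi$ avoids the countable set $\bigcup_{j\ge0}\sigma^j(\mathcal Z)$. Hence $\tau^j(b)\notin\mathcal Z$ for all $b\in\Pi$ and $j\ge0$.

We use the Mecke formula for a Poisson process of rate $p$ \cite{LP}: for measurable $G\ge0$,
\[
\E\sum_{b\in\Pi}G(b,\Pi)=\int p\,\E\,G(b,\Pi\cup\{b\})\,db .
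\]
It shows first that $\tau^j(b)\notin\Pi$ for all $b\in\Pi$ and $j\ge1$.

Let $b\in R\setminus\mathcal Z$, and let $t$ be the next point of $R$. By (P2), $t\le\tau(b)$, with equality if $(b,t)\in S$. By induction from the points of $\Pi$, the right ends of the gaps in $S$ are exactly the points $\tau^j(b)$ with $b\in\Pi$, $j\ge1$, and $\Pi\cap(b,\tau^j(b)]=\emptyset$. By the Mecke formula, their conditional mean measure is
\[
\nu(dt)=\sum_{j\ge1}p\,e^{-p(t-\sigma^j(t))}\,d\sigma^j(t).
\]
Since $e^{pt}\nu(dt)=\sum_{j\ge1}d\big(e^{p\sigma^j(t)}\big)$, a telescoping sum gives
\begin{equation}\label{eq:mass}
\int_{\sigma(t)}^te^{pu}\,\nu(du)=e^{p\sigma(t)} .
\end{equation}

Every $(b,t)\in S$ has $b=\sigma(t)$, and $\nu\ge pe^{-pA}d\sigma$. So \eqref{eq:finiteD} implies $D(\sigma(t),t)<\infty$ for $d\sigma$-almost every $t$. By the theorem of de la Vall\'ee Poussin \cite[Ch.~IV]{Saks}, the singular part of a continuous monotone function is carried by the set where its derivative is $+\infty$. Hence $\sigma$ is locally absolutely continuous. So are its iterates, being compositions of monotone such functions. Thus $\nu(dt)=y(t)\,dt$ for a stationary process $y\ge0$.

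For a stationary process $U$, write $\langle U\rangle=\E[h\one_{\cE_0}\int_0^1U(t)\,dt]$. Outside $\cE_0$, either $h=0$ or $S=\emptyset$. So (P3) and (P4) become
\begin{equation}\label{eq:flows}
\langle y\sigma'\rangle\le\langle y\rangle\le1 .
\end{equation}

\textbf{Step 4: an entropy inequality.} We claim that
\begin{equation}\label{eq:entropy}
\langle y\log\sigma'\rangle\ge0 .
\end{equation}
We use the mass-transport principle: pushing a stationary random measure forward by a shift-equivariant map does not change its mean mass per unit time. Indeed, the mean mass sent from $[0,1)$ to $[j,j+1)$ equals that sent from $[-j,1-j)$ to $[0,1)$, and we sum over $j\in\mathbb Z$.

Put $f(s)=(p+y(s))\,e^{-p(\tau(s)-s)}$. Subtracting two instances of \eqref{eq:mass} gives
\[
\int_{t_1}^{t_2}e^{pu}y(u)\,du=\int_{\sigma(t_1)}^{\sigma(t_2)}e^{ps}\big(p+y(s)\big)\,ds .
\]
Hence $y=(f\circ\sigma)\,\sigma'$ almost everywhere. In particular, $y>0$ exactly where $\sigma'>0$. The map $\sigma$ pushes $\sigma'(t)\,dt$ forward to Lebesgue measure. So for each constant $c>0$,
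\begin{equation}\label{eq:transport}
\langle f\rangle=\langle y\rangle,\qquad\langle\min(f,c)\rangle=\langle\min(y,c\sigma')\rangle .
\end{equation}

We now compare $f$ with $y$ by the Crandall--Tartar argument. Let $\bar y=\max(y,c)$, and define $\bar\tau$ and $\bar f$ by
\begin{equation}\label{eq:bar}
\int_s^{\bar\tau(s)}e^{pu}\bar y(u)\,du=e^{ps},\qquad\bar f(s)=\big(p+\bar y(s)\big)e^{-p(\bar\tau(s)-s)} .
\end{equation}
These have three properties.
\begin{itemize}
\item By \eqref{eq:mass}, the first equation in \eqref{eq:bar} also holds for $(y,\tau)$. Since $\bar y\ge y$ and $\bar y>0$, we get $\bar\tau\le\tau$. Hence $\bar f\ge f$.
\item Since $\bar y\ge c$, we have $e^{p(\bar\tau(s)-s)}\le1+p/c$. Hence $\bar f\ge c$.
\item Subtracting two instances of \eqref{eq:bar} shows that the increasing bijection $\bar\tau$ pushes $e^{ps}(p+\bar y(s))\,ds$ forward to $e^{pu}\bar y(u)\,du$. It therefore pushes $\bar f(s)\,ds$ forward to $\bar y(u)\,du$. Hence $\langle\bar f\rangle=\langle\bar y\rangle$.
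\end{itemize}
Together they give $\langle\max(f,c)\rangle\le\langle\max(y,c)\rangle$. As $\langle f\rangle=\langle y\rangle<\infty$, this is equivalent to $\langle\min(f,c)\rangle\ge\langle\min(y,c)\rangle$. By \eqref{eq:transport},
\[
\big\langle\min(y,c\sigma')-\min(y,c)\big\rangle\ge0\qquad\text{for all }c>0 .
\]
Integrate against $dc/c$ and use the identity
\[
\int_0^\infty\big[\min(y,c\sigma')-\min(y,c)\big]\frac{dc}{c}=y\log\sigma' ,
\]
both sides of which are zero where $y=0$. For every $c$, the integrand is nonnegative where $\sigma'\ge1$ and nonpositive elsewhere. Its positive part has total integral $\langle y\log^+\sigma'\rangle\le\langle y\sigma'\rangle<\infty$. The integrals can therefore be exchanged, which proves \eqref{eq:entropy}.

\textbf{Step 5: conclusion.} By \eqref{eq:flows} and \eqref{eq:entropy},
\[
\big\langle y\,(\sigma'-1-\log\sigma')\big\rangle\le0 .
\]
Since $x-1-\log x>0$ for $x\ne1$, we have $\sigma'=1$ almost everywhere on $\{y>0\}$, and $\sigma'=0$ almost everywhere on its complement. Thus $A$ is nondecreasing. Being stationary, it is a constant $\Theta$. Step 3, with $\tau(b)=b+\Theta$, gives the description of $R$ and $S$. \hfill$\blacksquare$

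\section{The Height of the Barrier}\label{app:height}
This appendix proves Lemma~\ref{lem:height}. Set $r(p,0)=\infty$ and $r(p,\infty)=0$. By Lemma~\ref{lem:flat}, on $\cE$ the conditional mean of $|(R\setminus\Pi)\cap(0,1)|$ given $(\omega,\sigma)$ is $r(p,\Theta)$. Note also that $Mr_{i_0}=r(\hat p,\hat T)$. Fix $\eta>0$ and let $\psi(x)=1-e^{-(x-\eta)^+}$.

First, weight \eqref{eq:AX} by the equilibrium rates $x_{ki}$ to obtain
\[
\frac1K\sum_ir_i\,\psi\big(h_iA_i(t_0)/M\big)\le\frac1K\sum_k\psi\big(X_k(t_0)/M\big).
\]
Each level is within $\frac12$ of $h_ia$ for the sampled device, and $H/M\to\infty$. So the mean of the right side differs by $o(1)$ from $\E\sum_{(b,t)\in\hat S_1}\psi(\hat h(t-b))$. This sum has at most $1+1/\eta$ nonzero terms, and its limit vanishes outside $\cE$. Bounded convergence on the right and Fatou's lemma on the left give
\begin{equation}\label{eq:one}
\E\big[\one_\cE\,r(p,T)\,\psi(h\Theta)\big]\le\E\big[\one_\cE\,r(p,\Theta)\,\psi(h\Theta)\big].
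\end{equation}

Second, Lemma~\ref{lem:eq} and \eqref{eq:balance} show that in every slot
\[
\sum_{i\text{ sampled}}\psi(h_iT_i/M)\le\sum_k\psi(Y_k/M)=\sum_ir_i\,\psi(h_iT_i/M).
\]
Hence $\E[\,|\hat S_1|\,\psi(\hat h\hat T)]\le\E[r(\hat p,\hat T)\psi(\hat h\hat T)]$. The right integrand is at most $\hat h/\eta$ by \eqref{eq:rm}, and it tends to zero outside $\cE$. On the left, $\liminf|\hat S_1|\ge|(R\setminus\Pi)\cap(0,1)|$. Therefore
\begin{equation}\label{eq:two}
\E\big[\one_\cE\,r(p,\Theta)\,\psi(hT)\big]\le\E\big[\one_\cE\,r(p,T)\,\psi(hT)\big].
\end{equation}

The right sides of \eqref{eq:one} and \eqref{eq:two} are at most $1/\eta$, so all four integrands are integrable. They vanish outside $\cE_\eta=\cE\cap\{h\max(T,\Theta)>\eta\}$. On $\cE_\eta$, integrability forces $T>0$ and $\Theta>0$. Adding the two inequalities gives
\[
\E\Big[\one_{\cE_\eta}\big(r(p,T)-r(p,\Theta)\big)\big(\psi(h\Theta)-\psi(hT)\big)\Big]\le0 .
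\]
Since $r(p,\cdot)$ is strictly decreasing, the product is positive on $\cE_\eta$ unless $T=\Theta$. Let $\eta\to0$. \hfill$\blacksquare$

\section{Bounds on $\rho^*$}\label{app:rho}
This appendix proves $1.031<\rho^*\le25/24$. With $v=v(\kappa u^2)$,
\[
1-\gamma(u,\kappa)=\frac{\kappa u^2-u+(e^u-1)e^{-v}}{e^u-1-u}.
\]

\textbf{Lower bound.} As $u\to0$, this tends to $(1-\sqrt{2\kappa})^2$, which exceeds $0.0307$ for $\kappa\le0.34$. For $\kappa\ge0.34$, the function $\gamma(4,\cdot)$ is decreasing by \eqref{eq:env}. Using $v\le\kappa u^2+1$ at $\kappa=0.34$, we get
\[
1-\gamma(4,\kappa)\ge\frac{1.44+(e^4-1)e^{-6.44}}{e^4-5}>0.0307 .
\]
Hence $\rho^*\ge1/0.9693>1.031$.

\textbf{Upper bound.} Take $\kappa=0.32$ and $z=0.8u$, so that $v-1+e^{-v}=z^2/2$. We must show that
\[
(e^u-1)e^{-v}\le G(u):=u-0.32u^2+\frac{e^u-1-u}{25}.
\]
The function $\log(1-z+z^2/3)+z+z^2/6$ vanishes at zero and has derivative $z^3/(9-9z+3z^2)\ge0$. Thus $e^{-z-z^2/6}\le1-z+z^2/3$, which is equivalent to $v\ge z+z^2/6$.

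Let $u\le2.4$. From $e^u-1\le ue^{u/2+u^2/24}$ we get $(e^u-1)e^{-v}\le ue^{-\chi(u)}$, where $\chi(u)=0.3u+0.065u^2$. Also $G(u)\ge uP(u)$, where $P(u)=1-0.3u+u^2/150+u^3/600$. We have
\[
(Pe^\chi)'=\frac{ue^\chi}{60000}\,\big(3200-1920u+82u^2+13u^3\big).
\]
The cubic is decreasing on $[0,2.4]$, so $Pe^\chi$ is smallest at an endpoint. It equals $1$ at $0$ and exceeds $1.01$ at $2.4$. This proves the inequality for $u\le2.4$.

Let $u\ge2.4$. Then $v>2.53$, so $v=0.32u^2+1-e^{-v}\ge0.32u^2+0.92$. Hence
\[
(e^u-1)e^{-v}\le e^{u-0.32u^2-0.92}<0.7 .
\]
Since $G''''>0$, the function $G$ lies above its cubic Taylor polynomial at $3.4$. With $x=u-3.4\ge-1$, this gives $G(u)\ge0.723-0.018|x|+0.079x^2>0.72$. Therefore $\gamma(u,0.32)\ge24/25$ for all $u>0$. \hfill$\blacksquare$

\end{document}
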